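# On an Isospectral Converse to Broyden's Criteria for Successive Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let a real system of $n$ linear equations $A\mathbf x=\mathbf b$ be scaled so that

$$A=I+L+U, \tag{1.1}$$

with $L$ strictly lower and $U$ strictly upper triangular. Throughout, a matrix called $A$ is real and of this form. One sweep of successive over-relaxation (SOR) multiplies the error by

$$T_\omega=(I+\omega L)^{-1}[(1-\omega)I-\omega U]. \tag{1.2}$$

Let $\Omega(A)$ be the set of real $\omega$ for which $T_\omega$ has spectral radius less than one. It always lies in $(0,2)$ (Kahan [6]), and it equals $(0,2)$ if $A$ is symmetric and positive definite (Ostrowski [10]).

For non-symmetric matrices, Broyden [2, (4.2)] showed that a positive $\omega$ belongs to $\Omega(A)$ if

$$A+A^T-\omega[(I+U^T)(I+U)-L^TL]>0, \tag{1.3}$$

where $>0$ means positive definite. The inequality says that a sweep shortens every non-zero residual in the Euclidean norm. It led him to two types of matrix:

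- The *first type* satisfies (1.3) at $\omega=0$, that is, $A+A^T>0$.
- The *second type*, which he called lower triangularly dominant, satisfies it at $\omega=1$, that is, $(I+L^T)(I+L)>U^TU$.

He noted that his conditions are not necessary, and that convergence may persist after they fail.

This paper asks what else (1.3) implies about the eigenvalues of the matrices $T_\omega$, taken for all $\omega$ together. Call two matrices, possibly of different orders, *isospectral* if for every $\omega$ their SOR matrices have the same eigenvalues other than $1-\omega$, with the same algebraic multiplicities. Three results are proved.

1. If SOR converges for $A$ throughout a compact interval, then $A$ is isospectral to a matrix that satisfies (1.3) throughout that interval. That matrix may have to be much larger than $A$.
2. The sets $\Omega(A)$, for matrices of all orders, are exactly the finite unions of open subintervals of $(0,2)$. Membership of Broyden's types restricts them only as (1.3) directly requires.
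3. The greatest number of components of $\Omega(A)$ in order $n$ is $n^2/4+O(n)$, even among matrices of both types.

Other sufficient conditions for non-symmetric problems are given in [9] and [13], and the consistently ordered case is treated in [12]. I know of no earlier determination of the possible sets $\Omega(A)$. For a single $\omega$, Stein's theorem [11] supplies a contracted quadratic norm. That norm depends on $\omega$, however, and making it Euclidean generally destroys the form (1.1).

The results closest to the first one are the contractive determinantal representations of polynomials without zeros on a bidisc (Kummert [8]) or on a closed product of matrix balls (Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman [3]). In the present problem the zero-free set is a union of discs with no interior in $\mathbb C^2$. Moreover, the coefficient matrices must be triangular in the orthonormal basis in which the inequality holds. Those results are not used below.

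**2. The SOR Polynomial.** For a real square matrix $X$ write $\operatorname{Re}X=(X+X^T)/2$. Call $X$ *positive stable* if all its eigenvalues have positive real part. Matrix norms are spectral norms unless otherwise indicated.

For $0\le\omega<2$ put

$$c=\frac{\omega}{2-\omega},\qquad N_c=I+c(L-U),\qquad X_c=N_cA^{-1},$$

the last being defined when $A$ is non-singular. The left side of (1.3) equals $(2-\omega)\operatorname{Re}(A^TN_c)$. Hence (1.3) holds if and only if

$$A\text{ is non-singular and }\operatorname{Re}X_c>0. \tag{2.1}$$

For $\omega>0$ we have $T_\omega=(N_c+cA)^{-1}(N_c-cA)$. This has the eigenvalue 1 if $A$ is singular, and is otherwise similar to $(X_c+cI)^{-1}(X_c-cI)$. So $\omega\in\Omega(A)$ if and only if

$$A\text{ is non-singular and }X_c\text{ is positive stable}. \tag{2.2}$$

Define

$$f_A(x,y)=\det(I+xL+yU).$$

Then $f_A(x,0)=f_A(0,y)=1$, so $xy$ divides $f_A-1$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $T_\omega$, equation (1.2) gives

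$$f_A\Big(\frac{\lambda\omega}{\lambda+\omega-1},\frac{\omega}{\lambda+\omega-1}\Big)=\prod_{j=1}^n\frac{\lambda-\lambda_j}{\lambda+\omega-1}.$$

Two matrices are therefore isospectral exactly when they have the same polynomial $f_A$.

Let $\mathcal D$ be the disc $|\eta-\frac12|\le\frac12$, and let $\Delta_c\subset\mathbb C^2$ consist of the points

$$x=1-\eta+c\eta,\qquad y=1-\eta-c\eta,\qquad \eta\in\mathcal D. \tag{2.3}$$

At such a point $I+xL+yU=(1-\eta)A+\eta N_c$. The number $\sigma=(1-\eta)/\eta$ ranges over the closed right half-plane together with $\infty$. It follows that *(2.2) holds if and only if $f_A$ has no zero on $\Delta_c$.* For $c>0$ this is convergence of SOR, and for $c=0$ it is positive stability of $A$.

**3. The Converse Theorem.**

THEOREM 1. *Let $0\le a\le b<2$, and let $f$ be a real polynomial with $f(x,0)=f(0,y)=1$. There is a matrix $A$, of some order, which has $f_A=f$ and satisfies (1.3) for all $\omega\in[a,b]$ if and only if $f$ has no zero on $\Delta_{\omega/(2-\omega)}$ for any $\omega\in[a,b]$.*

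Necessity holds because (2.1) implies (2.2). For sufficiency, $f$ will be written as $\det(I+xyG)$ with a small polynomial matrix $G$. Each entry of $G$ will then be produced by a matrix that satisfies (2.1) with a fixed margin, and these matrices will be weakly coupled.

By compactness $b$ may be increased slightly, so assume $a<b$. Let $c_1<c_2$ correspond to $a$ and $b$. Introduce affine coordinates $w=(w_1,w_2)$ by

$$x=1-\sum_i(1-c_i)w_i,\qquad y=1-\sum_i(1+c_i)w_i.$$

Polynomials in $x,y$ will be regarded also as polynomials in $w$. Whether or not $L$ and $U$ are triangular,

$$I+xL+yU=(1-w_1-w_2)(I+L+U)+w_1N_{c_1}+w_2N_{c_2}. \tag{3.1}$$

In these coordinates the union of the discs $\Delta_c$, $c_1\le c\le c_2$, is

$$K=\{\eta(\theta,1-\theta):\ \eta\in\mathcal D,\ 0\le\theta\le1\}.$$

This set is compact, star-shaped about $w=0$, and invariant under complex conjugation. Write $\|p\|_W=\sup_W|p|$.

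The first lemma is a known phenomenon; compare [4] and [7].

LEMMA 1. *For every $\epsilon>0$ there are a real strictly lower triangular matrix $Z$ and a real symmetric matrix $H$ such that $0\le H\le I$, $\|H\|=1$ and $\|Z-H\|<\epsilon$.*

*Proof.* Let $Z_m$ have order $m$, with entries $1/(j-k)$ for $j>k$ and zero otherwise. It is the Toeplitz matrix of the symbol $-\log(1-e^{i\theta})$. The real part of this symbol is at least $-\log2$, and its imaginary part has modulus at most $\pi/2$. Thus $H_m=\operatorname{Re}Z_m+(\log 2)I\ge0$ and $\|Z_m-H_m\|\le\pi/2+\log2$. The vector of ones gives

$$\|H_m\|\ge\sum_{k=1}^{m-1}\frac{m-k}{mk}\to\infty.$$

Divide $Z_m$ and $H_m$ by $\|H_m\|$ and take $m$ large. The lemma follows.

LEMMA 2. *Let $W$ be a bounded open set containing $K$. There are constants $0<\gamma\le1\le\kappa$ such that, for every real polynomial $p$, one can find a matrix $A$ and real vectors $u,v$ with*

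$$f_A=1,\qquad \|X_{c_i}\|\le\kappa,\qquad \operatorname{Re}X_{c_i}\ge\gamma I\quad(i=1,2), \tag{3.2}$$

$$u^TA(I+xL+yU)^{-1}v=p,\qquad \|u\|^2=\|v\|^2\le\kappa\|p\|_W. \tag{3.3}$$

*Proof.* For $p=0$ take $A=I$ and $u=v=0$. Otherwise write $p=\sum_kp_k(w)$, with $p_k$ homogeneous of degree $k$, and form the Borel transform $\phi_p=\sum_kp_k/k!$. The constants $\kappa_j$ below depend neither on $p$ nor on its degree.

(a) *A norm on polynomials.* Put $|w|=|w_1|+|w_2|$. Choose $\delta>0$ and $M>0$ so that $W$ contains every point within distance $\delta+(1+\delta)/M$ of $K$. For $\rho>0$,

$$\phi_p(w)=\frac1{2\pi i}\oint p(\eta w/\rho)\,e^{\rho/\eta}\,\frac{d\eta}{\eta},$$

the contour being $|\eta-\frac12|=\frac12+\delta$. On this contour $\operatorname{Re}(1/\eta)\le1/(1+\delta)$.

Take $w=r+z$, where $r\in[0,\infty)^2$ and $|z_1|,|z_2|\le s$ with $s>0$, and put $\rho=|r|+2Ms$. Let $\eta_0$ be the point of $\mathcal D$ nearest to $\eta$. Then $\eta_0r/\rho\in K$ and $|\eta w/\rho-\eta_0r/\rho|\le\delta+(1+\delta)/M$. Hence

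$$|\phi_p(r+z)|\le\kappa_1\|p\|_W\,e^{|r|/(1+\delta)+2Ms}.$$

For a multi-index $\alpha$, Cauchy's estimate with $s=|\alpha|+1$ now gives

$$|\partial^\alpha\phi_p(r)|\le\kappa_2\|p\|_W\,e^{2M|\alpha|}e^{|r|/(1+\delta)}. \tag{3.4}$$

Fix $\beta$ with $1/(1+\delta)<\beta<1$, and fix $R>e^{2M}$. Give the real polynomials the inner product whose norm is

$$\|\phi\|^2=\sum_\alpha R^{-2|\alpha|}\int_{[0,\infty)^2}(\partial^\alpha\phi)^2e^{-2\beta|r|}\,dr.$$

Then

$$\|\phi_p\|\le\kappa_3\|p\|_W,\quad \|\partial_i\phi\|\le R\|\phi\|,\quad\langle\partial_i\phi,\phi\rangle\le\beta\|\phi\|^2,\quad|\phi(0)|\le\kappa_4\|\phi\|. \tag{3.5}$$

The first inequality follows from (3.4), and the second from the definition. The third is an integration by parts in which the boundary term is non-positive. The fourth follows by the Cauchy–Schwarz inequality from

$$\phi(0)=\int_{[0,\infty)^2}[(2\beta-\partial_1)(2\beta-\partial_2)\phi]\,e^{-2\beta|r|}\,dr.$$

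(b) *A solution without triangularity.* Let $d=\deg p$, and let $\mathcal P$ be the space of real polynomials of degree at most $d$. Identify $\mathcal P$ with a space of column vectors by means of an orthonormal basis. Let $D_i$ be the matrix of $\partial_i$, and define $u_0$ by $u_0^T\phi=\phi(0)$.

Put $D=(c_2D_1-c_1D_2)/(c_2-c_1)$. For $0\le h\le1$ define $L(h)$ and $U(h)$ by

$$I+L(h)+U(h)=(I-hD)^{-1},\qquad L(h)-U(h)=\frac{h(D_1-D_2)}{c_2-c_1}(I-hD)^{-1}.$$

Since $D_1$ and $D_2$ lower degrees, there are finite expansions

$$L(h)=\sum_{k\ge1}h^kL_k,\qquad U(h)=\sum_{k\ge1}h^kU_k,$$

in which every $L_k$ and $U_k$ lowers degrees. Direct substitution gives

$$[I+c_i(L(h)-U(h))]\,[I+L(h)+U(h)]^{-1}=I-hD_i. \tag{3.6}$$

Define a linear map $\Lambda:\mathcal P\to\mathcal P$ by

$$\Lambda\phi=u_0^T[I+L(1)+U(1)]\,[I+xL(1)+yU(1)]^{-1}\phi.$$

By (3.1) and (3.6),

$$\Lambda\phi=u_0^T(I-w_1D_1-w_2D_2)^{-1}\phi=\sum_k\big[(w_1\partial_1+w_2\partial_2)^k\phi\big](0).$$

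Thus $\Lambda$ multiplies the homogeneous part of degree $k$ by $k!$. It is invertible, and $\Lambda\phi_p=p$.

(c) *Triangularity.* With $Z$ and $H$ from Lemma 1, put

$$L=\sum_{k\ge1}Z^k\otimes L_k,\qquad U=\sum_{k\ge1}(Z^T)^k\otimes U_k,\qquad A=I+L+U.$$

Then $L$ is strictly lower and $U$ strictly upper triangular. Both lower degrees in the second factor, so $(xL+yU)^{d+1}=0$. Consequently $f_A=1$, and the entries of $(I+xL+yU)^{-1}$ lie in $\mathcal P$.

Keep $p$ fixed and let $\epsilon\to0$. Replacing $Z$ and $Z^T$ by $H$ changes $L$ and $U$ by $O(\epsilon)$ in norm, with a constant independent of the order of $Z$. The resulting pair is orthogonally similar to the direct sum of the pairs $(L(h),U(h))$ over the eigenvalues $h$ of $H$. The matrices $L(h)$, $U(h)$ and $I-hD$ are bounded on $[0,1]$, so (3.6) yields

$$X_{c_i}=I-H\otimes D_i+O(\epsilon).$$

By (3.5), for small $\epsilon$ the conditions (3.2) hold with $\gamma=(1-\beta)/2$ and any $\kappa\ge R+2$.

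Let $e$ be a real unit vector with $He=e$, and put $u=e\otimes u_0$. The linear maps

$$\Lambda_\epsilon\phi=u^TA(I+xL+yU)^{-1}(e\otimes\phi)$$

of the fixed space $\mathcal P$ converge to $\Lambda$. For small $\epsilon$ there is therefore a $\phi$ with $\Lambda_\epsilon\phi=p$ and $\|\phi\|\le2\|\phi_p\|$. With $v=e\otimes\phi$ we have $\|u\|\,\|v\|\le2\kappa_3\kappa_4\|p\|_W$. Rescaling $u$ and $v$ by reciprocal factors gives (3.3). This proves Lemma 2.

LEMMA 3. *Let $f$ be a real polynomial with $f(x,0)=f(0,y)=1$ and no zero on $K$. There is a bounded open set $W\supset K$ with the following property. For every $\epsilon>0$ there is a square matrix $G$ of real polynomials such that*

$$\det(I+xyG)=f,$$

*and every row sum and column sum of the matrix $(\|G_{jk}\|_W)$ is less than $\epsilon$.*

*Proof.* Let $W_\delta$ be the open $\delta$-neighbourhood of $K$, which is star-shaped. For small $\delta$ the polynomial $f$ has no zero there.

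By (2.3), $K$ contains points with $xy=0$, and all such points are real. At each of them $f=1$, and each is joined to $w=0$ by a real segment in $K$. Hence $f$ is positive on these segments. The branch $\ell$ of $\log f$ on $W_\delta$ that is real at $w=0$ therefore vanishes on $K\cap\{xy=0\}$.

Wherever $xy=0$, the value of $\ell$ lies in $2\pi i\mathbb Z$. By compactness we may decrease $\delta$ so that $\ell=0$ on all of $W_\delta\cap\{xy=0\}$. Then $\ell/(xy)$ is holomorphic on $W_\delta$. Put $W=W_{\delta/2}$.

Every holomorphic $g$ on $W_\delta$ with $g(\bar w)=\overline{g(w)}$ is a uniform limit on $W$ of real polynomials. To see this, choose a compact convex neighbourhood $V$ of $[0,1]$ in $\mathbb C$ such that $\zeta w\in W_\delta$ for $\zeta\in V$ and $w\in\overline W$. Then

$$g(w)=\frac1{2\pi i}\oint_{\partial V}\frac{g(\zeta w)}{\zeta-1}\,d\zeta.$$

By Runge's theorem, $1/(\zeta-1)$ is a uniform limit on $\partial V$ of polynomials in $1/\zeta$. Substituting one of these makes the integral a polynomial in $w$. By the symmetry of $g$, its coefficients may be replaced by their real parts.

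Now let $s=e^{\ell/m}$. Then $s=1+xyg_m$, where $g_m\to0$ uniformly on $W$ as $m\to\infty$. Fix $m$ with $\|g_m\|_W<\epsilon/2$. The matrix $sI_m$ is the product of $\operatorname{diag}(f,1,\dots,1)$ and $m-1$ diagonal matrices, the $j$th of which has $s^{-1}$ in position 1, $s$ in position $j+1$, and ones elsewhere. Factor each of these by the identity

$$\begin{bmatrix}s&0\\0&s^{-1}\end{bmatrix}=\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\q_1&1\end{bmatrix}\begin{bmatrix}1&q_2-1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\q_3&1\end{bmatrix}, \tag{3.7}$$

where $q_1=s-1$, $q_2=1-s^{-1}$ and $q_3=s-s^2$.

Each $q_i/(xy)$ is holomorphic on $W_\delta$ and has the symmetry required above. Replace it by a real polynomial approximation. The right side of (3.7) has determinant 1 for all values of the $q_i$, and equals $I$ when they vanish. The whole product therefore becomes a polynomial matrix $I+xyG$ whose determinant is exactly $f$.

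The entries of $G$ are fixed polynomial expressions in $x$, $y$ and the three approximations. As the approximations converge, $G$ tends to $g_mI_m$ uniformly on $W$. Since $m$ is fixed, the lemma follows.

*Proof of Theorem 1.* Take $W$ from Lemma 3 and then $\gamma,\kappa$ from Lemma 2. Let $\epsilon>0$, and take $G$ from Lemma 3. Apply Lemma 2 to each entry $G_{jk}$, obtaining $A_{jk}$, $u_{jk}$ and $v_{jk}$. Let $A_0=I+L_0+U_0$ be the direct sum of the $A_{jk}$.

Let $C$ be the matrix whose $j$th row has $u_{jk}^T$ in block $(j,k)$ for each $k$, and zeros elsewhere. Let $B$ be the matrix whose $k$th column has $v_{jk}$ in block $(j,k)$ for each $j$, and zeros elsewhere. The rows of $C$ have disjoint supports, as do the columns of $B$. Hence

$$CA_0(I+xL_0+yU_0)^{-1}B=G,\qquad \|B\|^2\le\kappa\epsilon,\qquad\|C\|^2\le\kappa\epsilon.$$

Put

$$A=\begin{bmatrix}I&-CA_0\\B&A_0\end{bmatrix}.$$

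Since $f_{A_0}=1$, taking a Schur complement gives $f_A=\det(I+xyG)=f$. If $X^0_{c_i}$ denotes the matrix $X_{c_i}$ of $A_0$, then that of $A$ is

$$X_{c_i}=\begin{bmatrix}I&c_iC\\c_iB&X^0_{c_i}\end{bmatrix}\begin{bmatrix}I&-C\\B&I\end{bmatrix}^{-1}=\begin{bmatrix}I&0\\0&X^0_{c_i}\end{bmatrix}+O(\sqrt\epsilon).$$

The implied constant depends only on $\kappa$ and $c_2$, while the block diagonal term has symmetric part at least $\gamma I$. For small $\epsilon$, then, (2.1) holds at $c_1$ and $c_2$. The left side of (1.3) is affine in $\omega$, so (1.3) holds throughout $[a,b]$. This proves Theorem 1.

COROLLARY. *If $[a,b]\subset\Omega(A)$, then $A$ is isospectral to a matrix satisfying (1.3) throughout $[a,b]$. Moreover, $A$ is isospectral to a matrix*

(i) *of the first type if and only if $A$ is positive stable;*

(ii) *of the second type if and only if $1\in\Omega(A)$;*

(iii) *of both types if and only if $A$ is positive stable and $(0,1]\subset\Omega(A)$.*

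*Proof.* Apply Theorem 1 to $f_A$ on $[a,b]$, $\{0\}$, $\{1\}$ and $[0,1]$. For (iii), note that a matrix of both types satisfies (1.3) throughout $[0,1]$.

**4. Sets of Convergence.** Theorem 1 reduces the construction of matrices to that of polynomials, and this allows the sets $\Omega(A)$ to be determined.

THEOREM 2. *A set $\Omega\subset(0,2)$ equals $\Omega(A)$ for some $A$ if and only if it is a union of finitely many open intervals. For such a set, $A$ can be taken*

(i) *of the first type if and only if $(0,\epsilon)\subset\Omega$ for some $\epsilon>0$;*

(ii) *of the second type if and only if $1\in\Omega$;*

(iii) *of both types if and only if $(0,1]\subset\Omega$.*

*Proof.* The set $\Omega(A)$ is open, and it has finitely many components by the upper bound in Theorem 3 below. The conditions in (i)–(iii) are necessary by (1.3). The empty set is obtained from any singular $A$. So let $\Omega$ be a non-empty finite union of open intervals, and let $\Gamma\subset(0,\infty)$ be the corresponding set of values of $c$.

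In (2.3), $\eta$ and $c\eta$ are affine functions of $x,y$. Thus $\eta^jq(c)$ is a polynomial in $x,y$ whenever $q$ is a polynomial of degree at most $j$. Put $Q=1-xy/2$ and $\mu=1+c^2/2$. With $\sigma=(1-\eta)/\eta$,

$$xy=\eta^2(\sigma^2-c^2),\qquad Q=\eta^2(\tfrac12\sigma^2+2\sigma+\mu).$$

Since $Q=\frac12$ at $\eta=0$, it follows that $Q$ has no zero on any $\Delta_c$, $c\ge0$. For every integer $M\ge0$ we have on $\Delta_c$

$$|\eta^3/Q|\le1/\mu,\qquad|\eta^{2M}xy|\le\max\{c^2,\ 1/(M+1)\}. \tag{4.1}$$

By the maximum principle it suffices to check these where $\sigma^2=-v\le0$. There they follow from

$$(1+v)\big[(\mu-\tfrac v2)^2+4v\big]-\mu^2=v\big[(\mu-\tfrac v2)^2-(\mu-\tfrac v2)+4+\tfrac{15}4v\big]\ge0$$

and

$$\frac{v+c^2}{(1+v)^{M+1}}\le\frac{v+c^2}{1+(M+1)v}.$$

There are two cases.

(a) *$\Gamma$ contains an interval $(0,\delta)$.* Put $p(c)=\prod_j(1-c^2/e_j^2)$, where the $e_j$ are the finite positive endpoints of the components of $\Gamma$. An endpoint shared by two components is listed twice. For $c\ge0$ we have $p(c)>0$ exactly when $c\in\Gamma\cup\{0\}$.

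Choose $k\ge1$ so that $|p|\le\mu^k$ for all $c\ge0$. Then $q=(\mu^k-p)/c^2$ is a polynomial of degree at most $2k$, and $q\ge0$. Choose $M\ge k$ so that $q/\mu^k<M+1$ for all $c\ge0$, and put

$$f_1=Q^k+xy\,\eta^{2M+3k}q(c)=Q^k(1-\Phi).$$

This is a real polynomial in $x,y$, equal to 1 when $xy=0$. By (4.1), on $\Delta_c$,

$$|\Phi|\le\max\Big\{1-\frac{p}{\mu^k},\ \frac{q}{(M+1)\mu^k}\Big\}.$$

So $f_1$ has no zero on $\Delta_c$ if $p(c)>0$. If $p(c)\le0$, let $\eta$ run from 0 to 1. Then $\Phi$ is real and passes from 0 to $1-p/\mu^k\ge1$, so $f_1$ has a zero. Thus $f=f_1$ is zero-free on $\Delta_c$ exactly for $c\in\Gamma\cup\{0\}$.

(b) *$\Gamma$ is disjoint from an interval $(0,\delta]$.* Put

$$f_2=Q^k-65k^2xy\,\eta^{3k}=Q^k(1-\Psi).$$

By (4.1), $|\Psi|\le130k^2\mu^{1-k}$ on $\Delta_c$. Choose $k\ge2$ so large that this is less than 1 for all $c\ge\delta$.

At $c=0$ and $\eta=1-1/k$ we have $\Psi\ge65(1-1/k)^{3k}\ge65/64$, whereas $\Psi=0$ at $\eta=0$. By continuity there is a $\delta'\in(0,\delta)$ such that $f_2$ has a zero on $\Delta_c$ for all $c\le\delta'$. Construct $f_1$ as in (a) for the set $(0,\delta')\cup\Gamma$. Then $f=f_1f_2$ is zero-free on $\Delta_c$ exactly for $c\in\Gamma$.

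In either case apply Theorem 1 to $f$, taking for $[a,b]$ a point of $\Omega$. For (i), (ii) and (iii) take instead $\{0\}$, $\{1\}$ and $[0,1]$, noting that (i) and (iii) fall under case (a). This proves Theorem 2.

**5. The Number of Intervals.** So far the order of $A$ has been unrestricted. It will now be fixed.

THEOREM 3. *If $A$ has order $n$, then $\Omega(A)$ has at most $n(n+1)/4+1$ components. For each $n\ge4$ there are matrices of order $n$, arbitrarily close to $I$ and hence of both types, for which it has at least $(\lfloor n/2\rfloor-1)^2+1$ components.*

*Proof.* For the upper bound we may suppose that $\Omega(A)$ is not empty. Let $g(c)$ be the determinant of the map $Y\mapsto X_cY+YX_c^T$ on symmetric matrices. It is a polynomial of degree at most $n(n+1)/2$. In terms of the eigenvalues $\mu_j$ of $X_c$, it equals $\prod_{i\le j}(\mu_i+\mu_j)$.

Hence $g$ is positive where $X_c$ is positive stable. It vanishes at every endpoint of a component other than $c=0$ and $c=\infty$, and at least doubly at an endpoint shared by two components. If there are $N$ components, then $2N-2\le n(n+1)/2$, as asserted.

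For the lower bound it suffices to treat $n=2k+2$, since adjoining a diagonal block $(1)$ does not change $\Omega(A)$. Say that a real family $\tau F+G$ *alternates* if there are numbers $\tau_0<\tau_1<\dots<\tau_{2k^2}$ such that $\tau_jF+G$ is positive stable for even $j$, and has an eigenvalue of negative real part for odd $j$.

The following fact will be used twice.

(∗) Let a sequence of real matrices converge to $Y$, and add to their last diagonal entries numbers $R\to+\infty$. Then one eigenvalue has real part tending to $+\infty$, and the others tend to the eigenvalues of $Y$ with its last row and column removed.

Indeed, the characteristic polynomial divided by $-R$ tends to that of this submatrix, and the trace determines the remaining eigenvalue.

(a) *An alternating family of order $2k$.* Put $\nu_j=j\tau+g_j$ for $1\le j\le k$. For generic real $g_j$, the equations $\nu_j=0$ and $\nu_i=\pm\nu_j$ $(i<j)$ have altogether $k^2$ distinct solutions $\tau$. These are the values at which

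$$\Theta(\tau)=\bigoplus_{j=1}^k\begin{bmatrix}0&\nu_j\\-\nu_j&0\end{bmatrix}$$

has a multiple eigenvalue.

Let $u=(1,0,\dots,1,0)^T$. If $v$ is a complex unit eigenvector of $\Theta+uu^T$, the real part of its eigenvalue is $|u^Tv|^2$. So $\Theta+uu^T$ is positive stable unless $\Theta$ has an eigenvector with $u^Tv=0$, in which case it has an eigenvalue on the imaginary axis.

If the eigenvalues of $\Theta$ are simple, each eigenvector is a multiple of $(1,\pm i)^T$ in a single block, so $u^Tv\neq0$. Otherwise $\Theta$, being normal, has an eigenspace of dimension at least two, which contains a non-zero vector with $u^Tv=0$. Stability therefore fails at exactly $k^2$ points. Subtracting a small positive multiple of $I$ gives an alternating family $\tau F_0+G_0$. The eigenvalues of $F_0$ are $\pm i,\dots,\pm ki$, and are simple.

(b) *If $F$ is real of order $2k+1$ and has simple eigenvalues, then $\tau F+G$ alternates for some real $G$.* After a real similarity $F$ is a companion matrix. If $v$ is the last coordinate vector, then

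$$\operatorname{adj}(zI-F)\,v=(1,z,\dots,z^{2k})^T.$$

Let $d$ be the vector of coefficients of $\det(zI-F_0)$, so that $d^Tv=1$. Pass to a basis consisting of a basis of $d^\perp$ followed by $v$. The leading block of $F$ of order $2k$ then has characteristic polynomial

$$d^T\operatorname{adj}(zI-F)v=\det(zI-F_0).$$

As the roots are simple, the basis of $d^\perp$ can be chosen to make this block equal to $F_0$. In that basis take $G=G_0\oplus(R)$, and apply (∗) at each $\tau_j$.

(c) *Transfer to SOR.* Let $e$ be the vector of $n$ ones, let $V=e^\perp$, and let $P$ be the orthogonal projection on $V$. Fix $t_0>0$. For a real matrix $E$ with zero diagonal, define $A_\epsilon=I+L+U$ by

$$L-U=t_0(ee^T-I)+\epsilon E.$$

Then $A_0=I+t_0S$, where $S$ is skew-symmetric with ones below the diagonal. By (2.2), for small $\epsilon>0$ SOR converges at $1/c=t_0+\epsilon\tau$ exactly when

$$A_\epsilon^{-1}(\tau I+E)+\epsilon^{-1}t_0A_\epsilon^{-1}ee^T \tag{5.1}$$

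is positive stable.

Use a fixed basis of $V$ followed by $A_\epsilon^{-1}e$. These bases converge to a basis, because $e^TA_0^{-1}e>0$. The second term of (5.1) then contributes only the number $\epsilon^{-1}t_0e^TA_\epsilon^{-1}e\to+\infty$, in the last diagonal position.

Let $\Pi$ be the projection on $V$ along $A_0^{-1}e$. Then $PA_0\Pi A_0^{-1}=P$, so $\Pi A_0^{-1}=FP$ with $F=(PA_0|_V)^{-1}$. The limiting submatrix in (∗) therefore represents

$$\tau F+FPE|_V. \tag{5.2}$$

If $\zeta^n=1\ne\zeta$ and $v=(\zeta,\zeta^2,\dots,\zeta^n)^T$, summing a geometric series gives

$$PSv=\frac{\zeta+1}{\zeta-1}\,v.$$

Hence $F$ has $n-1=2k+1$ distinct eigenvalues. Also $PE|_V$ can be any real operator on $V$, since the diagonal of a matrix can be cleared by adding a matrix with equal rows, which $P$ annihilates. By (b), $E$ can be chosen so that (5.2) alternates.

By (∗), for small $\epsilon$ SOR alternately converges and diverges at the $2k^2+1$ values $1/c=t_0+\epsilon\tau_j$. Thus $\Omega(A_\epsilon)$ has at least $k^2+1$ components. Taking first $t_0$ and then $\epsilon$ small brings $A_\epsilon$ as close to $I$ as desired. This proves Theorem 3.

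**6. Conclusions.** When the order is unrestricted, Broyden's condition on a compact interval in $(0,2)$ says nothing about the SOR eigenvalues beyond convergence on that interval. The same holds, taken separately, for his companion condition [2, (4.1)], in which the factors of the two products in (1.3) are reversed. Indeed, reflecting $A$ in its anti-diagonal preserves $f_A$ and exchanges the two conditions.

Gaps in $\Omega(A)$ already occur in order three:

$$A=\begin{bmatrix}1&0&-2\\ 8/5&1&-8/5\\ 2&5/2&1\end{bmatrix},\qquad f_A=1+8xy(1-x). \tag{6.1}$$

This matrix is of the first type. On $\Delta_c$,

$$\eta^{-3}f_A=\sigma^3+(11-8c)\sigma^2+3\sigma+(2c-1)(4c^2-2c-1),$$

and the Routh–Hurwitz conditions give

$$\Omega(A)=(0,\tfrac23)\cup(2/\sqrt5,\ \omega^*).$$

Here $\omega^*\approx1.100$ corresponds to the real root of $c^3-c^2+3c=4$. Since $f_A(1,y)=1$, the Gauss–Seidel method terminates with the exact solution, yet under-relaxation with $\omega=0.8$ diverges. By the Corollary, (6.1) is isospectral to a matrix of the second type, but to none of both types.

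The increase of order in the Corollary cannot be avoided, nor can it be bounded in terms of $n$ alone. For $s>0$ let

$$A=I+s\begin{bmatrix}0&1&2\\2&0&2\\-2&1&0\end{bmatrix},\qquad f_A=1+4s^3xy(x-y). \tag{6.2}$$

All eigenvalues of $A$ equal 1, so it is isospectral to a matrix $A'=I+L'+U'$ of the first type, of order $m$ say. The off-diagonal entries of $\operatorname{Re}A'$ have modulus less than 1. Since $f_{A'}(x,x)=1$, the matrix $A'-I$ is nilpotent, so its symmetric and skew parts have equal Frobenius norms. Hence $\|A'-I\|_F^2<2m^2$. Comparing coefficients of $x^2y$ in $\log f_{A'}$ gives

$$4s^3=\operatorname{tr}(L'^2U')<(2m^2)^{3/2},$$

so that $m>s$.

Theorem 1 is thus an existence theorem and does not offer a practical way of modifying a system. The least order it requires is not determined here, and neither is the term of order $n$ in the greatest number of intervals.

**7. Acknowledgments.** Several of the tools are borrowed. Identity (3.7) is the relative form of Whitehead's lemma from algebraic K-theory [1]. The Borel transform, polynomial approximation on star-shaped domains, and the pole placement argument in Section 5(b) are classical. The upper bound in Theorem 3 is the usual count of changes of inertia along a line of matrices, for which see Hershkowitz and Schneider [5]. The contribution of that theorem is the asymptotically matching lower bound for SOR.

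1. H. Bass, *Algebraic K-Theory*, Benjamin, New York, 1968.
2. C. G. Broyden, "On convergence criteria for the method of successive over-relaxation," *Math. Comp.* v. 18, 1964, p. 136–141.
3. A. Grinshpan, D. S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov & H. J. Woerdeman, "Contractive determinantal representations of stable polynomials on a matrix polyball," arXiv:1503.06161, 2015.
4. J. H. Hedlund, "Limits of nilpotent and quasinilpotent operators," *Michigan Math. J.* v. 19, 1972, p. 249–255.
5. D. Hershkowitz & H. Schneider, "On the inertia of intervals of matrices," *SIAM J. Matrix Anal. Appl.* v. 11, 1990, p. 565–574.
6. W. Kahan, *Gauss–Seidel Methods of Solving Large Systems of Linear Equations*, Thesis, University of Toronto, 1958.
7. W. Kahan, "Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$," *Proc. Amer. Math. Soc.* v. 39, 1973, p. 235–241.
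8. A. Kummert, "Synthesis of two-dimensional lossless $m$-ports with prescribed scattering matrix," *Circuits Systems Signal Process.* v. 8, 1989, p. 97–119.
9. J. M. Ortega & R. J. Plemmons, "Extensions of the Ostrowski–Reich theorem for SOR iterations," *Linear Algebra Appl.* v. 28, 1979, p. 177–191.
10. A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. e Appl.* (5) v. 14, 1954, p. 140–163.
11. P. Stein, "Some general theorems on iterants," *J. Res. Nat. Bur. Standards* v. 48, 1952, p. 82–83.
12. D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
13. C.-Y. Zhang & M. Benzi, "P-regular splitting iterative methods for non-Hermitian positive definite linear systems," *Electron. Trans. Numer. Anal.* v. 36, 2009–2010, p. 39–53.
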